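\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ep}{\varepsilon}
\newcommand{\lc}{\leftrightarrow}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\supp}{supp}

\title{Sharp Widths for Star-Shaped and Geodesic Connectivity\\ of Neural Network Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Li and Wu proved that $r$ generic global minima of a linear network of depth $L$ are linearly connected to a common center once the width exceeds $1+r(L-1)$. We determine the width that is actually needed. Width $r$ suffices at every depth, and this is the exact threshold if $L=2$ or if the input dimension $d$ is at least $r$. For all $r,L,d$, the threshold is within absolute constant factors of
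\[
\max\{r/(L-1),\ \min\{r,\sqrt{rd}\}\}.
\]
Thus depth can lower the required width. We also show that width $2$ suffices to join almost every pair of minima by two segments, and every pair by three; the earlier requirement was $2L$.

For two-layer ReLU networks with $M\ge2$ teacher neurons and $m>M$ student neurons, we show that the largest ratio of geodesic to Euclidean distance between minima has order exactly $\sqrt{m/(m-M)}$. For $m\ge 5M/4$, this replaces an $O(\sqrt M)$ bound for random pairs by an absolute constant for all pairs.
\end{abstract}

\section{Introduction}

Independently trained neural networks can usually be joined by a path along which the loss stays low \cite{FB17,DVSH18,GIP18}. This is known as mode connectivity. In experiments the paths are very simple, and a single bend is often enough \cite{GIP18}.

Lin, Li and Wu \cite{LLW24} made this simplicity precise in three ways. They asked how many segments are needed to join two minima, whether several minima are linearly connected to one center, and how the length of a connecting path compares with the Euclidean distance. They gave sufficient conditions for linear networks and for two-layer ReLU networks learning an orthonormal teacher. For linear networks, all of their conditions require a width proportional to the depth. This looks natural: the output is a polynomial of degree $L$ along a segment, so each further layer adds constraints.

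We work in the same two models, improve the sufficient conditions, and prove matching necessary ones. Below, $m$ is the width, $L$ the depth, $d$ the input dimension and $M$ the number of teacher neurons.

\begin{itemize}
\item \textbf{Star-shaped connectivity.} Our main result, Theorem~\ref{thm:main}, concerns the largest number $r_*$ of generic minima of a linear network that share a center. The bound of \cite{LLW24} is $r_*\ge\lfloor (m-2)/(L-1)\rfloor$. We prove that $r_*\ge m$, with equality if $L=2$ or $d\ge m$. In all cases,
\[
r_*\asymp m\cdot\min\{L-1,\ \max\{1,m/d\}\},
\]
and the ratio of the two sides tends to $1$ when $d\to\infty$ and $d/m\to0$.
\item \textbf{Piecewise linear connectivity.} In linear networks, the optimal width for two-piece paths between generic minima, and for three-piece paths between all minima, is $2$ (Theorem~\ref{thm:lin-pl}). In ReLU networks, the worst-case number of pieces has order $m/(m-M)$ (Theorem~\ref{thm:relu-pl}).
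\item \textbf{Geodesic connectivity.} In ReLU networks, the worst-case normalized geodesic distance has order $\sqrt{m/(m-M)}$ (Theorem~\ref{thm:relu-ngd}). In linear networks, we give an explicit condition under which it is close to $1$ (Proposition~\ref{prop:lin-ngd}).
\end{itemize}

\subsection{Related works}

\paragraph*{Mode connectivity.}
Connectedness of the set of minima, or of sublevel sets, has been proved under a range of width conditions \cite{FB17,Ngu21,KMP25,EY26}. In a teacher--student setting, one spare neuron suffices to connect permuted minima \cite{SGJ21}. Kuditipudi et al.\ \cite{KWL19} build piecewise linear paths by emptying neurons and reusing them. The same device appears in \cite{LLW24}, and we use it for ReLU networks, where our task is to control the length. The bounds of \cite{LLW24} are the best we know of for the questions studied here.

\paragraph*{Star-shaped structures.}
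Annesi et al.\ \cite{ALL23} found a star-shaped solution space in the negative perceptron. Sonthalia et al.\ \cite{SRAO25} conjectured that SGD solutions form a star domain modulo permutations. Approximate linear connectivity modulo permutations is analyzed in \cite{FGGD24} and, for the ReLU model used here, in \cite{ZLW25}. Our paths have exactly zero loss, and the minima are not permuted.

\paragraph*{Minima of linear networks.}
These minima form a fiber of the matrix multiplication map. The connected components of such fibers are counted in \cite{TKB20,ZDWY25}, and their dimensions and irreducible components are studied in \cite{PR24}. Our question is about the lines that a fiber contains.

\section{Preliminaries}

\paragraph*{Notation.}
We write $[n]=\{1,\dots,n\}$, $e_j$ for the standard basis vectors, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The relation $\asymp$ means equality up to absolute constant factors. In each model, $\cM$ is the set of parameters with zero population squared loss. The next two definitions follow \cite{LLW24}.

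\begin{definition}[Linear connectivity and centers]
For $\theta,\theta'\in\cM$, the notation $\theta\lc\theta'$ means that the segment between them lies in $\cM$. They are \emph{$k$-PL connected} if a chain of at most $k$ such segments joins them. A \emph{center} of $\theta_1,\dots,\theta_r\in\cM$ is a point $\theta^*\in\cM$ with $\theta^*\lc\theta_i$ for every $i$.
\end{definition}

\begin{definition}[Normalized geodesic distance]
For distinct $\theta,\theta'\in\cM$, let $G(\theta,\theta')$ be the infimum of the lengths of absolutely continuous paths in $\cM$ from $\theta$ to $\theta'$, divided by $\|\theta-\theta'\|$.
\end{definition}

\section{Two-layer ReLU networks}\label{sec:relu}

Let $\sigma(z)=\max\{z,0\}$. The student $\sum_{i=1}^m\sigma(w_i\cdot x)$ learns the teacher $\sum_{j=1}^M\sigma(x_j)$, with $x$ uniform on the unit sphere of $\R^d$. We assume $2\le M\le d$ and $m>M$. The parameter $\theta$ is the matrix with rows $w_i$.

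We use the description of the minima proved in \cite[Section 3 and Appendix A.1]{LLW24}; see also \cite{ZLW25}. A matrix is a minimum exactly when its last $d-M$ columns vanish and its first $M$ columns are probability vectors with pairwise disjoint supports. Dropping the zero columns,
\begin{equation}\label{eq:relu}
\cM=\{(a_1,\dots,a_M):\ a_j\in\R^m_{\ge0},\ \|a_j\|_1=1,\ \supp a_j\cap\supp a_k=\emptyset\text{ for }j\ne k\}.
\end{equation}
Consequently, for two minima $(a_j)$ and $(b_j)$,
\begin{equation}\label{eq:relu-lc}
(a_j)\lc(b_j)\iff\text{the sets }\supp a_j\cup\supp b_j,\ j\in[M],\text{ are pairwise disjoint.}
\end{equation}
The proofs for this section are in Appendix~\ref{app:relu}.

\subsection{Piecewise linear connectivity}

Four pieces suffice when $m\ge2M-1$ \cite[Section 3.1]{LLW24}. The next result covers every $m>M$.

\begin{theorem}\label{thm:relu-pl}
Any two minima are $k$-PL connected for $k=3+2\lceil\max\{4,M/(m-M)\}\rceil$. Some pairs require at least $M/(m-M)$ pieces.
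\end{theorem}

\subsection{Star-shaped connectivity}

Width of order $M^r\log M$ is given in \cite[Section 3.2]{LLW24} as sufficient for $r$ uniformly random minima to have a center. The exponential dependence on $r$ is unavoidable, in contrast with the linear networks of Section~\ref{sec:lin}. Here ``uniform'' refers to the normalized $(m-M)$-dimensional volume on $\cM$.

\begin{proposition}\label{prop:relu-star}
The probability that $r$ independent uniform minima have a center is at most $m/M^r$.
\end{proposition}

\subsection{Geodesic connectivity}

For two uniformly random minima, \cite[Section 3.3]{LLW24} gives $G=O(\sqrt M)$ with high probability, using two-piece paths. With more pieces we obtain the optimal order over all pairs.

\begin{theorem}\label{thm:relu-ngd}
For all $m>M\ge2$,
\[
\max\Big\{\sqrt2,\ \sqrt{\frac{M}{m-M}}\Big\}\ \le\ \sup_{\theta\ne\theta'\in\cM}G(\theta,\theta')\ \le\ 73\sqrt{\frac{m}{m-M}}.
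\]
The upper bound is achieved by a piecewise linear path with at most $k$ pieces, where $k$ is as in Theorem~\ref{thm:relu-pl}.
\end{theorem}

One spare neuron therefore gives $G=O(\sqrt M)$ for every pair. For $m\ge5M/4$, every pair is joined by at most $11$ segments whose total length is within an absolute constant factor of the Euclidean distance.

\section{Linear networks}\label{sec:lin}

Consider $f(x;\theta)=A_L\cdots A_1x$, where $A_1\in\R^{m\times d}$, $A_2,\dots,A_{L-1}\in\R^{m\times m}$ and $A_L\in\R^{1\times m}$. As in \cite[Section 4]{LLW24}, the labels are $y=Qx$ and the inputs have a nonsingular second moment matrix, so that
\[
\cM=\{\theta:\ A_L\cdots A_1=Q\}.
\]
We assume $L\ge2$, $m\ge2$ and $Q\ne0$. The excluded cases are trivial: for $Q=0$ the origin is a center of all minima, and for $Q\neq0$ and $m=1$ the set $\cM$ is disconnected. Under these assumptions $\cM$ is a smooth manifold, and ``almost every'' refers to its volume measure.

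\subsection{Piecewise linear connectivity}

\begin{theorem}\label{thm:lin-pl}
For every depth $L\ge2$ and every width $m\ge2$:
\begin{itemize}
\item[(a)] almost every pair of minima is $2$-PL connected;
\item[(b)] every pair of minima is $3$-PL connected.
\end{itemize}
If $L$ is even, the minima $\theta$ and $-\theta$ are never $2$-PL connected.
\end{theorem}

Statements (a) and (b) were obtained in \cite{LLW24} for $m\ge2L$. The proof is in Appendix~\ref{app:explicit}.

\subsection{Star-shaped connectivity}

Let $r_*=r_*(m,L,d)$ be the largest $r$ for which almost every $r$-tuple of minima has a center. By Fubini's theorem, every smaller $r$ has the same property.

\begin{theorem}[Main theorem]\label{thm:main}
Put $\Phi=m\cdot\min\{L-1,\max\{1,m/d\}\}$.
\begin{itemize}
\item[(a)] We always have $r_*\ge m$. If $L=2$ or $d\ge m$, then $r_*=m$.
\item[(b)] If $d<m$ and $n=m-d-1$, then
\[
n\cdot\min\Big\{L-1,\Big\lfloor\frac{n-1}{d}\Big\rfloor\Big\}\ \le\ r_*\ \le\ \min\Big\{\Big(1+\frac1d\Big)m(L-1),\ \frac{m^2}{d}\Big\}.
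\]
\item[(c)] For all $m,L,d$,
\[
\max\Big\{\frac15,\ 1-\frac{5d}{m}\Big\}\,\Phi\ \le\ r_*\ \le\ \Big(1+\frac1d\Big)\Phi.
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:width}
Let $r\ge2$ and $w=\max\{r/(L-1),\min\{r,\sqrt{rd}\}\}$. For almost every $r$-tuple of minima to have a center, $m\ge\min\{r,5w\}$ is sufficient and $m\ge w/2$ is necessary. If $L=2$ or $d\ge r$, the exact condition is $m\ge r$.
\end{corollary}

The sufficient condition of \cite{LLW24} is $m>1+r(L-1)$. Corollary~\ref{cor:width} always saves a factor of at least $L-1$. When $L\le\sqrt{r/d}$, it saves a factor of order $L^2$.

The proof occupies Appendices~\ref{app:explicit}--\ref{app:finish} and has three parts. For $r\le m$, we make every partial product $A_L\cdots A_{l+1}$ affine along each segment, so that constraints do not accumulate with depth. For larger $r$, we give the layers of the center widely separated scales. The polynomial equations then decouple in the limit into linear systems, whose solutions persist by the implicit function theorem. For the upper bounds, we estimate the dimension of the set of minima linearly connected to a given center, uniformly over all centers, including those with singular layers.

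\subsection{Geodesic connectivity}

Experiments in \cite{LLW24} suggest that $G$ approaches $1$ in wide linear networks. Our explicit centers give a sufficient condition for this. For a minimum $\theta_i$ with layers $A^i_l$, write $u^i_l=A^i_L\cdots A^i_{l+1}$.

\begin{proposition}\label{prop:lin-ngd}
Let $\theta_1,\theta_2\in\cM$ and $\alpha\in(0,1]$. Suppose that for each $l\in[L-1]$, the vectors $u^1_l$ and $u^2_l-u^1_l$ are nonzero and the sine of their angle is at least $\alpha$. Put $\Delta_l=A^2_l-A^1_l$ and $\kappa=\sum_l\|\Delta_l\|^2/\sum_l\|\Delta_l\|_\op^2$. Then a two-piece path gives
\[
G(\theta_1,\theta_2)\le\sqrt{1+4/(\alpha^2\kappa)}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:ngd}. The number $\kappa$ is a stable rank of $\theta_2-\theta_1$. If it has order $m$ and $\alpha$ is bounded below, then $G=1+O(1/m)$. We do not prove that trained networks satisfy these conditions.

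\section{Conclusion}

In linear networks, $m$ generic minima share a center at every depth, and deep networks accommodate on the order of $m^2/d$ of them when $d<m$. In the ReLU teacher--student model, the fraction of spare neurons determines the order of both the number of segments and the length needed to join two minima. Two questions remain for linear networks with $L\ge3$ and $d<m$: the exact value of $r_*$, and the least norm of a center when $r>m$. Our construction in that range may produce very large weights.

\appendix

\section{Proofs in Section~\ref{sec:relu}}\label{app:relu}

Throughout this appendix, $s=m-M$.

\subsection{Upper bounds in Theorems~\ref{thm:relu-pl} and~\ref{thm:relu-ngd}}

Let $\theta=(a_j)$, $\theta'=(b_j)$ and $D=\|\theta-\theta'\|$. Let $c_j$ be the entrywise minimum of $a_j$ and $b_j$, and set
\[
x_j=a_j-c_j,\qquad y_j=b_j-c_j,\qquad \mu_j=\|x_j\|_1=\|y_j\|_1,\qquad D_j=\|a_j-b_j\|.
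\]
Then $D_j^2=\|x_j\|^2+\|y_j\|^2$ and $D^2=\sum_jD_j^2$.

\paragraph*{Step 1: coloring the neurons.}
We use a standard pairing argument from discrepancy theory. For each $j$, order $\supp x_j$ by decreasing value of $x_j$, and pair the first neuron with the second, the third with the fourth, and so on. These supports are disjoint, so the pairs form a matching on $[m]$. The vectors $y_j$ give a second matching. A union of two matchings is bipartite, so we can color $[m]$ red and blue with every pair receiving both colors.

The red mass of $x_j$ is at least the sum of its entries in even positions, which is at least $(\mu_j-\|x_j\|_\infty)/2$. Likewise, the blue mass of $y_j$ is at least $(\mu_j-\|y_j\|_\infty)/2$.

\paragraph*{Step 2: shrinking the supports.}
We define probability vectors $\bar a_j,\bar b_j$ in three cases.
\begin{itemize}
\item Call $j$ \emph{spread} if $\mu_j>0$ and $\|x_j\|_\infty,\|y_j\|_\infty\le\mu_j/2$. Rescale the red part of $x_j$ to have mass $\mu_j$, and add $c_j$ to obtain $\bar a_j$. Obtain $\bar b_j$ in the same way from the blue part of $y_j$. Both scale factors lie in $[1,4]$.
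\item If $j$ is not spread, then $\mu_j\le2D_j$. If also $\mu_j<1$, choose $i\in\supp c_j$ and put $\bar a_j=\bar b_j=c_j+\mu_je_i$.
\item Call $j$ \emph{hard} if it is not spread and $\mu_j=1$. Then $D_j\ge1/2$. Let $\bar a_j$ and $\bar b_j$ be basis vectors supported in $\supp a_j$ and $\supp b_j$, respectively.
\end{itemize}
Two probability vectors are at distance at most $\sqrt2$. Hence in every case
\begin{equation}\label{eq:bar}
\|\bar a_j-a_j\|\le3D_j,\qquad\|\bar b_j-b_j\|\le3D_j,\qquad\|\bar a_j-\bar b_j\|\le7D_j.
\end{equation}
Moreover, $\supp\bar a_j\subset\supp a_j$ and $\supp\bar b_j\subset\supp b_j$.

Put $R_j=\supp\bar a_j\cup\supp\bar b_j$. The sets $R_j$ with $j$ not hard are pairwise disjoint. To see this, it suffices to exclude a neuron $i\in\supp\bar a_j\cap\supp\bar b_k$ for two such indices $j\ne k$. This neuron would lie outside $\supp b_j\cup\supp a_k$, and so outside $\supp c_j\cup\supp c_k$. Then $j$ and $k$ would be spread, and $i$ would be both red and blue.

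Let $h$ be the number of hard indices, so that $h\le4D^2$. If $h=0$, then $\theta\lc(\bar a_j)\lc(\bar b_j)\lc\theta'$ by \eqref{eq:relu-lc}. This path has length at most $13D$, and we are done. From now on let $h\ge1$ and $g=\min\{h,s\}$.

\paragraph*{Step 3: freeing $g$ neurons.}
Let $J$ consist initially of the hard indices and of every $j$ for which $R_j$ meets some $R_k$ with $k$ hard. The hard sets $R_k$ contain at most $2h$ neurons in total, so $|J|\le3h$. For $j\notin J$, the set $R_j$ is disjoint from every other $R_k$. Hence the pool
\[
P=[m]\setminus\bigcup_{j\notin J}R_j
\]
contains $R_k$ for all $k\in J$, and $|P|\ge|J|$.

Adding to $J$ an index with $|R_j|\ge2$ increases $|P|-|J|$ by at least one. If no such index remains outside $J$, then $|P|-|J|=s$. So after at most $g$ additions,
\begin{equation}\label{eq:pool}
|P|-|J|\ge g,\qquad g\le|J|\le\min\{4h,M\},\qquad\sqrt{2|J|}\le6D.
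\end{equation}
For each $j\in J$, replace $\bar a_j$ and $\bar b_j$ by basis vectors inside their respective supports. Call the resulting minima $\beta$ and $\beta'$. Supports have only shrunk, so $\theta\lc\beta$ and $\beta'\lc\theta'$. By \eqref{eq:bar} and \eqref{eq:pool}, each of these segments has length at most $9D$.

\paragraph*{Step 4: from $\beta$ to $\beta'$.}
First move all columns $j\notin J$ from $\bar a_j$ to $\bar b_j$. This is one segment in $\cM$, of length at most $7D$.

Each column $j\in J$ now occupies one neuron of $P$ and has a target neuron in $P$, and the targets are distinct. Split $J$ into $\lceil|J|/g\rceil$ batches of size at most $g$, and treat them in turn. Let $T$ be the set of targets of the current batch, and suppose that $q$ of them are occupied. At least $g$ neurons of $P$ are empty, so at least $g-(|T|-q)\ge q$ neurons of $P\setminus T$ are empty. Use one segment to move the occupants of $T$ to distinct empty neurons of $P\setminus T$. Use a second segment to move the batch to its targets. Both segments lie in $\cM$ by \eqref{eq:relu-lc}, have length at most $\sqrt{2g}$, and leave earlier batches in place.

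By \eqref{eq:pool}, $1\le|J|/g\le\max\{4,M/s\}\le4m/s$. The whole path has at most $3+2\lceil|J|/g\rceil$ pieces, as required. Its length is at most
\[
25D+\frac{4|J|}{g}\sqrt{2g}=25D+4\sqrt{2|J|}\sqrt{|J|/g}\le25D+48D\sqrt{m/s}\le73D\sqrt{m/s}.
\]
This proves both upper bounds.\qed

\subsection{Lower bounds in Theorems~\ref{thm:relu-pl} and~\ref{thm:relu-ngd}}

Take $\theta=(e_1,\dots,e_M)$ and $\theta'=(e_2,\dots,e_M,e_1)$, so that $\|\theta-\theta'\|=\sqrt{2M}$.

Suppose that exactly $q$ columns of a minimum are not basis vectors. Together they have at least $2q$ and at most $q+s$ nonzero entries. So $q\le s$, and at most $2s$ entries of the minimum lie in $(0,1)$. A column that changes along a segment is not a basis vector at the midpoint. Each segment therefore changes at most $s$ columns, and at least $M/s$ segments are needed.

Now let $\gamma$ be an absolutely continuous path in $\cM$ from $\theta$ to $\theta'$. At an interior time where $\gamma$ is differentiable, every entry equal to $0$ or $1$ has derivative zero. Thus the entrywise $\ell_1$ norm satisfies $\|\gamma'\|_1\le\sqrt{2s}\,\|\gamma'\|$ almost everywhere. Since $\|\theta-\theta'\|_1=2M$, the length is at least $2M/\sqrt{2s}$, and $G\ge\sqrt{M/s}$.

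Finally, each of the first $M$ rows passes from one coordinate axis to another through the origin, and so travels a distance of at least $2$. By Minkowski's integral inequality the length is at least $2\sqrt M$, and $G\ge\sqrt2$.\qed

\subsection{Proof of Proposition~\ref{prop:relu-star}}

Minima with a zero row form a set of dimension less than $m-M$. So almost surely each neuron of a uniform minimum lies in the support of exactly one column, and by symmetry this column is uniform on $[M]$. If a center exists, take a neuron in the support of its first column. By \eqref{eq:relu-lc}, this neuron lies in the support of the first column of all $r$ minima. For a fixed neuron this event has probability $M^{-r}$, and a union bound finishes the proof.\qed

\section{Proofs in Section~\ref{sec:lin}}

For $0\le l\le L-1$, write $u_l=A_L\cdots A_{l+1}$. A superscript on $u_l$ or $A_l$ indicates the parameter to which it belongs. On $\cM$ we have $u_0=Q$, so every $u_l$ is nonzero. The number of parameters is
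\[
N=m+(L-2)m^2+md.
\]
Given $A_2,\dots,A_L$ with $u_1\ne0$, the constraint $u_1A_1=Q$ consists of $d$ independent linear equations in $A_1$. Thus $\cM$ is an affine bundle over the open set $\{u_1\ne0\}$, and $\dim\cM=N-d$. Let $\cM^\circ$ be the set of minima whose layers all have full rank. Its complement in $\cM$ is null. We will use the following observation several times:
\begin{equation}\label{eq:bij}
\text{if $A_2,\dots,A_{L-1}$ are invertible, then $A_L\mapsto u_l$ is a linear bijection for each $l\in[L-1]$.}
\end{equation}

As in \cite{LLW24}, linear connectivity is a polynomial identity. Parametrizing the segment by $(\theta^*+t\theta)/(1+t)$, we see that $\theta^*\lc\theta$ if and only if
\begin{equation}\label{eq:poly}
(A_L^*+tA_L)\cdots(A_1^*+tA_1)=(1+t)^LQ\qquad\text{for all }t\in\R.
\end{equation}

Replacing $A_1$ by $A_1S$, for a fixed invertible $S$, preserves segments and null sets. In the proof of Theorem~\ref{thm:main} we may therefore assume $Q=(1,0,\dots,0)$.

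\subsection{Explicit centers and the proof of Theorem~\ref{thm:lin-pl}}\label{app:explicit}

\begin{lemma}\label{lem:local}
If $\theta,\theta'\in\cM$ satisfy $(u_l-u'_l)(A_l-A'_l)=0$ for all $l\in[L-1]$, then $\theta\lc\theta'$.
\end{lemma}

\begin{proof}
For each $l\in[L-1]$,
\[
\big((1-t)u_l+tu'_l\big)\big((1-t)A_l+tA'_l\big)=(1-t)u_{l-1}+tu'_{l-1}-t(1-t)(u_l-u'_l)(A_l-A'_l).
\]
The last term vanishes. By downward induction from $u_{L-1}=A_L$, the partial products of $(1-t)\theta+t\theta'$ are $(1-t)u_l+tu'_l$. For $l=0$ this equals $Q$.
\end{proof}

\begin{lemma}\label{lem:center}
Let $\theta_1,\dots,\theta_r\in\cM$. If $u^1_l,\dots,u^r_l$ are linearly independent for each $l\in[L-1]$, then these minima have a center. In particular, $r_*\ge m$.
\end{lemma}

\begin{proof}
Put $A^*_L=A^1_L$. For $l\in[L-1]$, choose any $A^*_l$ with
\begin{equation}\label{eq:center}
u^1_l(A^*_l-A^1_l)=0,\qquad(u^i_l-u^1_l)(A^*_l-A^i_l)=0\quad(2\le i\le r).
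\end{equation}
This is possible because the equations prescribe $A_l^*$ on $r$ independent row vectors. The first equation gives $u^*_l=u^1_l$ for all $l$, so $\theta^*\in\cM$. Lemma~\ref{lem:local} now gives $\theta^*\lc\theta_i$ for every $i\in[r]$. When $r\le m$, the hypothesis holds for almost every tuple by \eqref{eq:bij}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin-pl}]
Part (a) is Lemma~\ref{lem:center} with $r=2$.

For (b), let $\theta_1,\theta_2\in\cM$. Since $m\ge2$, for each $l\in[L-1]$ there is a row vector $v_l$ outside the two lines spanned by $u^1_l$ and by $u^2_l$. Put $v_0=Q$ and $A'_L=v_{L-1}$. For $l\in[L-1]$, choose $A'_l$ with
\[
v_lA'_l=v_{l-1},\qquad(v_l-u^1_l)(A'_l-A^1_l)=0.
\]
This is possible because $v_l$ and $v_l-u^1_l$ are independent. Then $u'_l=v_l$ and $\theta'\in\cM$. Lemma~\ref{lem:local} gives $\theta_1\lc\theta'$, and Lemma~\ref{lem:center} gives a center of $\theta'$ and $\theta_2$.

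Finally, let $L$ be even, and suppose that $\theta^*$ is a center of $\theta$ and $-\theta$. Applying \eqref{eq:poly} to both gives $(1+t)^LQ=(1-t)^LQ$ for all $t$, which is false.
\end{proof}

\subsection{Centers for more minima than the width}

We prove the lower bound in Theorem~\ref{thm:main}(b). The general idea of rescaling a polynomial system, solving its leading part and continuing the solution is familiar from polyhedral homotopies \cite{HS95}. Here we need a scaling whose leading system has a regular real solution for almost every tuple.

\begin{lemma}\label{lem:kernel}
Let $1\le r\le n\lfloor(n-1)/d\rfloor$. For almost all $\xi^1,\dots,\xi^r\in\R^{1\times n}$ and $\eta^1,\dots,\eta^r\in\R^{n\times d}$, the linear map
\[
\Lambda:\R^{n\times n}\to(\R^{1\times d})^r,\qquad H\mapsto(\xi^iH\eta^i)_{i\in[r]},
\]
is onto, and its kernel contains an invertible matrix.
\end{lemma}

\begin{proof}
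Each row of an $n\times n$ matrix contains $\lfloor(n-1)/d\rfloor$ disjoint groups of $d$ off-diagonal positions. We can therefore choose the $\xi^i$ and the columns of the $\eta^i$ to be basis vectors so that $\Lambda$ reads off $rd$ distinct off-diagonal entries. In this example $\Lambda$ is onto and $\Lambda(I_n)=0$.

Hence $\det(\Lambda\Lambda^T)$ is a nonzero polynomial in $(\xi,\eta)$. Where it does not vanish, the orthogonal projection of $I_n$ onto $\ker\Lambda$ is a rational function of $(\xi,\eta)$. The determinant of this projected matrix equals $1$ in the example, so it is nonzero almost everywhere.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $n=m-d-1\ge1$ and $1\le r\le n\min\{L-1,\lfloor(n-1)/d\rfloor\}$. Then almost every $r$-tuple of minima has a center.
\end{proposition}

\begin{proof}
\emph{Step 1: a family of minima.}
Split $\R^m=\R^d\oplus\R\oplus\R^n$. For matrices $Z_1,\dots,Z_{L-1}\in\R^{n\times d}$, define
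\[
W_l=\begin{pmatrix}I_d\\0\\Z_l\end{pmatrix},\qquad
J=\begin{pmatrix}0\\0\\I_n\end{pmatrix},\qquad
E=(I_d,\ 0,\ 0),\qquad\Pi_l=(-Z_l,\ 0,\ I_n),
\]
and let $v=QE=(1,0,\dots,0)\in\R^{1\times m}$. Then $EW_l=I_d$, $EJ=0$, $\Pi_lW_l=0$ and $\Pi_lJ=I_n$. For $K_l\in\R^{n\times n}$ and $\ep>0$, put $\lambda_l=\ep^{-(L-l)}$ and
\[
A^*_1=W_1,\qquad A^*_l=W_lE+\lambda_lJK_l\Pi_{l-1}\quad(2\le l\le L-1),\qquad A^*_L=v.
\]
The middle layers satisfy $A^*_lW_{l-1}=W_l$ and $vA^*_l=v$. Hence
\begin{equation}\label{eq:partial}
A^*_l\cdots A^*_1=W_l\quad\text{and}\quad u^*_l=v\qquad(l\in[L-1]).
\end{equation}
Since $vW_l=Q$, we have $\theta^*\in\cM$ for all $Z$, $K$ and $\ep$. For each $\theta_i$, the coefficients of $t^0$ and $t^L$ in \eqref{eq:poly} are therefore correct. We will use $Z$ to match the coefficient of $t$, and then $K$ to match the others.

\emph{Step 2: the coefficient of $t$.}
By \eqref{eq:partial}, the equations for this coefficient are
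\begin{equation}\label{eq:first}
vA^i_1+\sum_{l=2}^{L-1}vA^i_lW_{l-1}+A^i_LW_{L-1}=LQ\qquad(i\in[r]).
\end{equation}
They involve neither $K$ nor $\ep$. Stack the $Z_l$ into $Z\in\R^{n(L-1)\times d}$. Since $W_l=E^T+JZ_l$, the system has the form $CZ=B$, where the $i$th row of $C$ is
\[
(vA^i_2J,\ \dots,\ vA^i_{L-1}J,\ A^i_LJ).
\]
The entries of $C$ are distinct entries of the layers $A^i_l$ with $l\ge2$. As $r\le n(L-1)$, the matrix $C$ has rank $r$ almost everywhere. We take $Z=C^T(CC^T)^{-1}B$. This choice depends only on the layers $A^i_l$ with $l\ge2$ and on the first rows of the $A^i_1$.

\emph{Step 3: genericity.}
For $2\le j\le L-1$, put
\[
\xi^i_j=u^i_jJ,\qquad\eta^i=\Pi_1A^i_1=J^TA^i_1-Z_1EA^i_1,\qquad\Lambda_j(H)=(\xi^i_jH\eta^i)_{i\in[r]}.
\]
We claim that for almost every tuple, each $\Lambda_j$ satisfies the conclusion of Lemma~\ref{lem:kernel}.

Outside a null set, the $(d+1)$st entry of each $u^i_1$ is nonzero. There the constraint $u^i_1A^i_1=Q$ determines row $d+1$ of $A^i_1$, and all other entries of the $\theta_i$ are free coordinates on $\cM^r$. Fix $j$. By Lemma~\ref{lem:kernel} and Fubini's theorem, almost every $(\xi^i)_i$ has the property that the conclusion holds for almost every $(\eta^i)_i$. By \eqref{eq:bij}, $(\xi^i_j)_i$ has this property for almost every choice of the layers with $l\ge2$. Fix such a choice, and fix the blocks $EA^i_1$. This determines $Z_1$. Each $\eta^i$ is then a fixed translate of the remaining free block $J^TA^i_1$, and the claim follows from Fubini's theorem.

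From now on, fix a tuple for which Steps 2 and 3 apply. If $L=2$, we are done.

\emph{Step 4: the other coefficients.}
Let $2\le j\le L-1$. The coefficient of $t^{L-j+1}$ on the left of \eqref{eq:poly} is the sum of all products that take $j-1$ layers from $\theta^*$ and the rest from $\theta_i$. Expand each middle layer $A^*_l$ into its two summands. Every resulting term is a polynomial in $K$ times $\prod_{l\in S}\lambda_l$, for some $S\subset\{2,\dots,L-1\}$ with $|S|\le j-1$.

The exponents $L-l$ are positive and strictly decreasing. So the highest power of $1/\ep$ occurs only for $S=\{2,\dots,j\}$. Exactly one term has this $S$, namely
\[
\lambda_2\cdots\lambda_j\;u^i_j(JK_j\Pi_{j-1})\cdots(JK_2\Pi_1)A^i_1=\lambda_2\cdots\lambda_j\;\xi^i_jK_j\cdots K_2\,\eta^i.
\]
After division by $\lambda_2\cdots\lambda_j$, the remaining equations in \eqref{eq:poly} become
\begin{equation}\label{eq:ift}
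\Lambda_j(K_j\cdots K_2)+\ep\,\Psi_j(K,\ep)=0\qquad(2\le j\le L-1),
\end{equation}
where each $\Psi_j$ is a polynomial map.

Choose invertible matrices $H_j\in\ker\Lambda_j$, put $H_1=I_n$, and set $K_j=H_jH_{j-1}^{-1}$. This solves \eqref{eq:ift} at $\ep=0$. The map $(K_j)_j\mapsto(K_j\cdots K_2)_j$ is a diffeomorphism of $\mathrm{GL}_n(\R)^{L-2}$, and each $\Lambda_j$ is onto. Hence the derivative of \eqref{eq:ift} with respect to $K$ is onto at this solution. By the implicit function theorem, \eqref{eq:ift} has a real solution for every sufficiently small $\ep>0$. The corresponding $\theta^*$ satisfies \eqref{eq:poly} exactly for every $\theta_i$.
\end{proof}

\subsection{Obstructions to a center}

We use standard facts about semialgebraic sets and maps \cite[Sections 2.8 and 9.3]{BCR98}. Taking an image does not increase dimension. If every fiber of $X\to Y$ has dimension at most $k$, then $\dim X\le\dim Y+k$. A subset of a manifold that has smaller dimension is null. The real points of a complex variety have dimension at most its complex dimension.

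\begin{lemma}\label{lem:count}
Let $(V_\tau)_{\tau\in T}$ be a semialgebraic family of subsets of $\cM^\circ$, each of codimension at least $c>0$ in $\cM$. Suppose that for each $\theta^*\in\cM$, the set
\[
V(\theta^*)=\{\theta\in\cM^\circ:\ \theta\lc\theta^*\}
\]
is contained in some $V_\tau$. Then $r_*\le(\dim T)/c$.
\end{lemma}

\begin{proof}
The tuples in $(\cM^\circ)^r$ that have a center lie in $\bigcup_\tau V_\tau^r$. This union has dimension at most $\dim T+r(\dim\cM-c)$, so it is null if $rc>\dim T$.
\end{proof}

\begin{proposition}\label{prop:tangent}
If $d<m$, then $r_*\le(1+1/d)\,m(L-1)$.
\end{proposition}

\begin{proof}
Let $T$ be the set of tuples $\tau=(v_l,W_l)_{l\in[L-1]}$ with $v_l\in\R^{1\times m}$, $W_l\in\R^{m\times d}$ and $v_1\ne0$. Then $\dim T=(L-1)m(d+1)$. With $v_L=1$ and $W_0=I_d$, define
\[
V_\tau=\Big\{\theta\in\cM^\circ:\ \sum_{l=1}^Lv_lA_lW_{l-1}=LQ\Big\}.
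\]
The coefficient of $t$ in \eqref{eq:poly} shows that $V(\theta^*)\subset V_\tau$ for $v_l=u^*_l$ and $W_l=A^*_l\cdots A^*_1$.

By \eqref{eq:bij}, the part of $\cM^\circ$ where $u_1$ is parallel to $v_1$ has codimension $m-1\ge d$. Elsewhere, fix $A_2,\dots,A_L$. Membership in $V_\tau$ prescribes $v_1A_1$ as well as $u_1A_1$, which adds $d$ independent linear equations in $A_1$. So Lemma~\ref{lem:count} applies with $c=d$.
\end{proof}

The bound $m^2/d$ uses all coefficients of \eqref{eq:poly}. Their differentials can be dependent, so counting equations is not enough. The next two lemmas show that the expected dimension bound nevertheless holds on $\cM^\circ$.

\begin{lemma}\label{lem:roots}
Let $c_0,\dots,c_\nu\in\R^{1\times\rho}$ with $c_0\ne0$. The set of $Z\in\R^{\rho\times\rho}$ satisfying $\sum_kc_kZ^k=0$ has dimension at most $\rho^2-\rho$.
\end{lemma}

\begin{proof}
We work over $\mathbb C$. We may assume that $c=c_\nu\ne0$, and that $\nu\ge1$, since otherwise the set is empty.

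First consider the cone $\mathcal C=\{Z:cZ^\nu=0\}$. For $Z\in\mathcal C$, let $k$ be least with $cZ^k=0$. Then $c,cZ,\dots,cZ^{k-1}$ are independent. Choosing the last $k-1$ of these vectors takes $(k-1)\rho$ parameters. This choice fixes $Z$ on a $k$-dimensional space and leaves $(\rho-k)\rho$ parameters. Hence $\dim\mathcal C\le\rho^2-\rho$.

Now take an irreducible component of the original solution set, of dimension $\delta\ge1$. Its projective closure meets the hyperplane at infinity in dimension $\delta-1$. Homogenizing the equations to degree $\nu$ shows that this intersection lies in the projectivization of $\mathcal C$. Thus $\delta\le\dim\mathcal C$.
\end{proof}

\begin{lemma}\label{lem:layer}
Fix $B\in\R^{m\times m}$, a row vector $u$ with $uB\ne0$, and a polynomial row vector $g(t)$. Let $X$ be the set of invertible $A\in\R^{m\times m}$ for which some polynomial row vector $p(t)$ satisfies
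\[
p(0)=u,\qquad p(t)(B+tA)=g(t).
\]
Then $A$ determines $p$, and $\dim X\le m^2-m$.
\end{lemma}

\begin{proof}
The polynomial $\det(B+tA)$ is nonzero, so $A$ determines $p$. Put $Y=A^{-1}$. Comparing coefficients gives $p_{j-1}=g_jY-p_jBY$ for $j\ge1$. Since $p_j=0$ for large $j$, iteration yields
\begin{equation}\label{eq:hY}
hY=u,\qquad\text{where}\quad h=\sum_{j\ge1}g_j(-YB)^{j-1}.
\end{equation}
It suffices to show that \eqref{eq:hY} confines $Y$ to a set of codimension at least $m$.

After constant changes of basis on both sides of $B+tA$, we may assume $B=\mathrm{diag}(I_\rho,0)$. Split row vectors accordingly as $u=(u',u'')$ and $g_j=(g'_j,g''_j)$. Since $uB\ne0$, we have $\rho\ge1$ and $u'\ne0$. Write the first $\rho$ columns of $Y$ as $\binom ZV$, with $Z\in\R^{\rho\times\rho}$, and the other columns as $Y''$. Then $h$ depends only on $(Z,V)$, and $YB\binom ZV=\binom ZVZ$. The first $\rho$ coordinates of \eqref{eq:hY} read
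\begin{equation}\label{eq:ZV}
\sum_{j\ge1}(g'_jZ+g''_jV)(-Z)^{j-1}-u'=0.
\end{equation}
For fixed $V$, this has the form $\sum_kc_kZ^k=0$ with $c_0=g''_1V-u'$. If $c_0\ne0$, Lemma~\ref{lem:roots} confines $Z$ to codimension at least $\rho$. Because $u'\ne0$, the set of $V$ with $c_0=0$ is either empty or an affine subspace of codimension $\rho$. Thus \eqref{eq:ZV} confines $(Z,V)$ to codimension at least $\rho$.

For each such $(Z,V)$ we have $h\ne0$, since $h\binom ZV=u'$. The remaining condition $hY''=u''$ is therefore a system of $m-\rho$ independent linear equations in $Y''$. The total codimension is at least $m$.
\end{proof}

\begin{proposition}\label{prop:flat}
If $d\le m$, then $\dim V(\theta^*)\le N-Ld$ for every $\theta^*\in\cM$, and $r_*\le m^2/d$.
\end{proposition}

\begin{proof}
Append $m-d$ zero columns to $A^*_1$. For each $\theta\in V(\theta^*)$, append $m-d$ columns to $A_1$ in all ways that make it invertible. We keep the notation $A_1^*,A_1$ for the enlarged matrices. The resulting set $\widetilde V$ has dimension $\dim V(\theta^*)+m(m-d)$. On $\widetilde V$, define
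\[
p^{(l)}(t)=(A^*_L+tA_L)\cdots(A^*_{l+1}+tA_{l+1})\qquad(0\le l\le L-1).
\]
The polynomial $p^{(0)}$ has degree at most $L$. Its constant term is $(Q,0)$, and its first $d$ entries are fixed by \eqref{eq:poly}. So it lies in an affine space of dimension $L(m-d)$.

For $l=1,\dots,L-1$, we have
\[
p^{(l)}(t)(A^*_l+tA_l)=p^{(l-1)}(t),\qquad p^{(l)}(0)=u^*_l,\qquad u^*_lA^*_l\ne0.
\]
By Lemma~\ref{lem:layer}, once $p^{(l-1)}$ is known, $A_l$ lies in a set of dimension at most $m^2-m$, and $A_l$ determines $p^{(l)}$. Finally, $p^{(L-1)}$ determines $A_L$. Adding the fiber dimensions gives
\[
\dim\widetilde V\le L(m-d)+(L-1)(m^2-m).
\]
Subtracting $m(m-d)$ gives $\dim V(\theta^*)\le N-Ld$.

Thus $V(\theta^*)$ has codimension at least $(L-1)d$ in $\cM$. Since $d\le m$, we also have
\[
\dim\cM=(L-2)m^2+m+(m-1)d\le(L-1)m^2.
\]
Lemma~\ref{lem:count} with $T=\cM$ now gives $r_*\le m^2/d$.
\end{proof}

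At depth two there is a further obstruction, which comes from working over the reals.

\begin{proposition}\label{prop:two}
If $L=2$ and $d=1$, then $r_*\le m$.
\end{proposition}

\begin{proof}
In the coordinates $p=(A_2^T+A_1)/2$ and $q=(A_2^T-A_1)/2$, the set $\cM$ is the quadric $\|p\|^2-\|q\|^2=1$. By \eqref{eq:poly}, $(p,q)\lc(p',q')$ requires $p\cdot p'-q\cdot q'=1$.

Choose unit vectors $z_1,\dots,z_{m+1}$ that span $\R^m$ and sum to zero. The points $(\sqrt2z_i,e_1)$ lie in $\cM$. For each $i$, take any minimum within distance $\ep$ of the $i$th point, and suppose that these minima have a center $x=(p,q)$. Then
\[
|\sqrt2\,p\cdot z_i-q_1-1|\le\ep\|x\|\qquad(i\in[m+1]).
\]
Subtracting the average over $i$ gives $|p\cdot z_i|\le\sqrt2\,\ep\|x\|$. Hence $\|p\|\le C\ep\|x\|$, where $C$ depends only on the $z_i$. But $\|p\|^2>\|x\|^2/2$ on $\cM$, which is a contradiction for small $\ep$. So a nonempty open set of $(m+1)$-tuples has no center.
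\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:width}}\label{app:finish}

First, $r_*(m,L,d)\le r_*(m,L,d')$ whenever $d'\le d$. Indeed, with $Q=(1,0,\dots,0)$, deleting the last $d-d'$ columns of $A_1$ is a bundle projection between the two minima manifolds. It is linear, so it maps centers to centers. A non-null set of tuples without a center therefore pulls back to another such set.

For (a), Lemma~\ref{lem:center} gives $r_*\ge m$. If $d\ge m$, monotonicity and Proposition~\ref{prop:flat} at input dimension $m$ give $r_*\le m$. If $L=2$, monotonicity and Proposition~\ref{prop:two} give the same bound.

Part (b) combines Propositions~\ref{prop:lower}, \ref{prop:tangent} and~\ref{prop:flat}. Its lower bound is trivial when it equals zero.

The upper bound in (c) follows from (a) and (b). For the lower bound, put $x=d/m$. If $x>1/5$, then $r_*\ge m\ge\Phi/5$ and $1-5x<0$. If $x\le1/5$, then
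\[
n\ge(1-2x)m,\qquad\Big\lfloor\frac{n-1}{d}\Big\rfloor\ge\frac{n-d}{d}\ge(1-3x)\frac md.
\]
So (b) gives $r_*\ge(1-2x)(1-3x)\Phi\ge\max\{6/25,\,1-5x\}\Phi$. This proves the theorem.

For the corollary, regard $\Phi$ as a function of real $m>0$. Then $\Phi(m)\ge r$ if and only if $m\ge w$, and $\Phi(cm)\ge c\,\Phi(m)$ for $c\ge1$. If $m\ge5w$, then $r_*\ge\Phi(m)/5\ge\Phi(m/5)\ge r$. Conversely, if $r\le r_*$, then $r\le2\Phi(m)\le\Phi(2m)$, so $2m\ge w$. The remaining statements follow from (a), since $m<r\le d$ implies $r_*=m<r$.\qed

\subsection{Proof of Proposition~\ref{prop:lin-ngd}}\label{app:ngd}

For $l\in[L-1]$, define a matrix $P_l$, acting on row vectors, by
\[
u^1_lP_l=0,\qquad(u^2_l-u^1_l)P_l=u^2_l-u^1_l,\qquad zP_l=z/2\quad\text{for }z\perp u^1_l,u^2_l.
\]
Put $A^*_l=A^1_l+P_l\Delta_l$ and $A^*_L=A^1_L$. These matrices satisfy \eqref{eq:center}, so $\theta^*$ is a center of $\theta_1$ and $\theta_2$.

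On the plane spanned by $u^1_l$ and $u^2_l$, the map $P_l$ is a rank-one projection whose kernel and range meet at an angle $\varphi_l$ with $\sin\varphi_l\ge\alpha$. There it has trace $1$ and Frobenius norm $1/\sin\varphi_l$. Since $P_l-I/2$ vanishes on the orthogonal complement,
\[
\|P_l-I/2\|^2=\sin^{-2}\varphi_l-1/2\le\alpha^{-2}.
\]
Let $\bar\theta=(\theta_1+\theta_2)/2$ and $D=\|\theta_1-\theta_2\|$. The layers of $\theta^*-\bar\theta$ are $(P_l-I/2)\Delta_l$ for $l<L$, and the row vector $-\Delta_L/2$. Therefore
\[
\|\theta^*-\bar\theta\|^2\le\alpha^{-2}\sum_l\|\Delta_l\|^2_\op=\frac{D^2}{\alpha^2\kappa}.
\]
By the Cauchy--Schwarz inequality and the parallelogram law,
\[
\|\theta^*-\theta_1\|+\|\theta^*-\theta_2\|\le\sqrt{D^2+4\|\theta^*-\bar\theta\|^2}\le D\sqrt{1+4/(\alpha^2\kappa)}.
\]
Dividing by $D$ completes the proof.\qed

\end{document}
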